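# A Helly-Type Matrix Cube Theorem with Applications to Lyapunov Stability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a strict $m\times m$ Linear Matrix Inequality which is affine in the design variables and is affinely affected by structured norm-bounded perturbations, real or complex. Let $d$ be the largest size of a scalar perturbation block ($d=1$ if there is none). We prove that if no design withstands all perturbations of level $\gamma$, then, for $0<\epsilon\le 1$, some $O(md/\epsilon^2)$ perturbations of level $(1+\epsilon)\gamma$ already admit no common design. This number is independent of the number of design variables, the number of blocks and the sizes of the full blocks. It is optimal up to an absolute constant when $d\le m/2$ and $\epsilon\ge\sqrt{d/m}$. With fewer than $d(m-d)$ perturbations, no increase of the level suffices in general. As an application, the absence of a common Lyapunov certificate for a system with $m$ states and such perturbations is witnessed, at the increased level, by $O(md/\epsilon^2)$ matrices.

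## 1 Introduction

Many problems of Robust Optimization and Control ask for a design $x$ in a convex set $\mathcal X\subset\mathbf R^n$ satisfying a semi-infinite Linear Matrix Inequality (LMI)

$$\mathcal A[x,\Delta]\equiv A[x]+\sum_{p=1}^k\left[L_p^H\Delta_pR_p[x]+R_p^H[x]\Delta_p^HL_p\right]\succ0\quad\forall\Delta\in\gamma\boldsymbol\Delta .\tag{1}$$

Here $A[x]$ is a Hermitian $m\times m$ matrix, $A[x]$ and $R_p[x]$ are affine in $x$, and $\gamma$ is the uncertainty level. The set $\boldsymbol\Delta$ consists of the collections $(\Delta_1,\dots,\Delta_k)$ of square blocks of norm at most 1. Prescribed blocks are *scalar* (multiples of the unit matrix), and the others are *full*. We denote by $d$ the largest size of a scalar block, with $d=1$ when all blocks are full.

A basic example is the search for a common Lyapunov certificate, that is, a matrix $X\succ0$ with $SX+XS^H\prec0$ for all

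$$S=S_\star+\sum_pC_p^H\Delta_pD_p,\qquad\Delta\in\gamma\boldsymbol\Delta.\tag{2}$$

Testing (1) is NP-hard. The Matrix Cube Theorems of Ben-Tal and Nemirovski [5] and of Ben-Tal, Nemirovski and Roos [6] provide a substitute:

> *There is an explicit system of LMIs which is sufficient for robust feasibility and whose conservatism, measured in the uncertainty level, is at most a factor $O(1)\sqrt d$.*

These theorems supply short certificates of robust *feasibility*. We look at the opposite side. The natural evidence that (1) is *infeasible* is a list of perturbations, or scenarios, which no single design withstands. This raises the following question.

> *How long must the list be, if the uncertainty level may be increased slightly?*

The question is already implicit in the treatment of the structured singular value in [6]. There $1/\mu$ is the level up to which each perturbed matrix has its own Lyapunov certificate, while the scaling bound is tied to the level up to which all of them share one. Between the two lies the level up to which every $N$ of them share one.

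Helly-type arguments give a list of length $n+1$. This is of order $m^2$ in the Lyapunov example, and in general it is not bounded in terms of $m$ at all. Our goal is to show that the design dimension is irrelevant:

> *For $0<\epsilon\le1$, if (1) is infeasible at level $\gamma$, then $O(1)md/\epsilon^2$ scenarios of level $(1+\epsilon)\gamma$ are jointly infeasible. For $d\le m/2$ and $\epsilon\ge\sqrt{d/m}$ this number cannot be improved by more than an absolute constant factor.*

The parameter $d$ enters as the square of the Matrix Cube tightness factor. As in [6], the number of blocks and the sizes of the full blocks play no role. The result is an existence statement, and we do not claim that the scenarios can be found efficiently.

The main tool is a sparsification theorem for sums of absolute values of quadratic forms. It strengthens the existence part of the theorem of Batson, Spielman and Srivastava [4], up to the constant, and its proof builds on a recent scheme of Reis and Rothvoss [14].

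Section 2 contains the upper bound. Section 3 contains the lower bounds and a comparison with known results. Section 4 treats Lyapunov certificates.

**Notation.**

- $\mathbf F$ is $\mathbf R$ or $\mathbf C$, and the two cases are treated together. $\mathbf H^m$ is the space of Hermitian $m\times m$ matrices over $\mathbf F$, and $e_a$ are the standard basis vectors.
- $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ are the spectral, the Euclidean (Frobenius) and the nuclear norm. $\|\cdot\|_\infty$ is the largest modulus of an entry.
- $U\circ V$ is the entrywise product, and $U\bullet V=\sum_{a,b}U_{ab}V_{ab}$.
- $C,c,C_0,C_1,\dots$ are positive absolute constants.

## 2 Scenario Theorem, Upper bound

The objects we deal with are as follows.

**Instance:** *a nonempty convex set $\mathcal X\subset\mathbf R^n$, affine functions $A[x]\in\mathbf H^m$ and $R_p[x]\in\mathbf F^{d_p\times m}$, matrices $L_p\in\mathbf F^{d_p\times m}$, and a set $\boldsymbol\Delta=\boldsymbol\Delta_1\times\dots\times\boldsymbol\Delta_k$, where each $\boldsymbol\Delta_p$ is one of*

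$$\begin{array}{ll}\{\delta I_{d_p}:\delta\in\mathbf R,\ |\delta|\le1\}&\text{[real scalar block]},\\ \{\delta I_{d_p}:\delta\in\mathbf C,\ |\delta|\le1\}&\text{[complex scalar block, for }\mathbf F=\mathbf C\text{]},\\ \{\Delta_p\in\mathbf F^{d_p\times d_p}:\|\Delta_p\|\le1\}&\text{[full block]}.\end{array}$$

Call a set $\mathcal S$ of perturbations *consistent* if some $x\in\mathcal X$ satisfies $\mathcal A[x,\Delta]\succ0$ for all $\Delta\in\mathcal S$. When $\{0\}$ is consistent, define

$$\begin{aligned}\gamma^\star&=\sup\{\gamma\ge0:\gamma\boldsymbol\Delta\text{ is consistent}\},\\ \gamma_N&=\sup\{\gamma\ge0:\text{every subset of }\gamma\boldsymbol\Delta\text{ with at most }N\text{ points is consistent}\}.\end{aligned}$$

Clearly $\gamma_1\ge\gamma_2\ge\dots\ge\gamma^\star>0$. Our main result is the following.

**Theorem 2.1** [The Scenario Theorem] *Let $0<\epsilon\le1$ and $N\ge Cmd/\epsilon^2$. If $\gamma\boldsymbol\Delta$ is inconsistent, then there are $\Delta^1,\dots,\Delta^N\in(1+\epsilon)\gamma\boldsymbol\Delta$ and vectors $\eta_1,\dots,\eta_N\in\mathbf F^m$, not all zero, such that*

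$$\sum_{j=1}^N\eta_j^H\mathcal A[x,\Delta^j]\eta_j\le0\quad\forall x\in\mathcal X.\tag{3}$$

*In particular, $\{\Delta^1,\dots,\Delta^N\}$ is inconsistent.*

**Corollary 2.1** *If $\{0\}$ is consistent and $N\ge Cmd$, then*

$$\gamma^\star\le\gamma_N\le\left(1+\sqrt{Cmd/N}\right)\gamma^\star .$$

**Remark 2.1** Relation (3) uses a single test vector for each scenario. Thus the obstruction consists of at most $N$ *scalar linear* inequalities in $x$.

**Remark 2.2** Let $f$ be a convex objective, and let $\mathrm{Opt}(\mathcal S)$ be its infimum over the $x\in\mathcal X$ with $\mathcal A[x,\Delta]\succ0$ for all $\Delta\in\mathcal S$. For $\epsilon,N$ as in the theorem, there is a set $\mathcal S\subset(1+\epsilon)\gamma\boldsymbol\Delta$ of at most $N$ points with

$$\mathrm{Opt}(\gamma\boldsymbol\Delta)\le\mathrm{Opt}(\mathcal S)\le\mathrm{Opt}((1+\epsilon)\gamma\boldsymbol\Delta).$$

To see this, apply the theorem to the convex set $\{x\in\mathcal X:f(x)<\mathrm{Opt}(\gamma\boldsymbol\Delta)\}$. If this set is empty, any $\mathcal S$ will do.

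### 2.1 Proof of Theorem 2.1

Duality gives a relation like (3) with an uncontrolled number of terms. We replace its test vectors by a short list and then choose new scenarios.

#### 2.1.1 First step: duality

We use the minimax theorem [15] in the following form.

> (M) *Let $\mathcal Y$ be a convex compact set in a finite-dimensional space, and let $\Phi(x,y)$ be bi-affine. If for every $x\in\mathcal X$ some $y\in\mathcal Y$ satisfies $\Phi(x,y)\le0$, then a single $y$ does so for all $x\in\mathcal X$.*

**Lemma 2.1** *A nonempty compact set $\mathcal S$ is inconsistent if and only if there are finitely many $\Delta^i\in\mathcal S$, not necessarily distinct, and $\xi_i\in\mathbf F^m$ such that*

$$\sum_i\|\xi_i\|_2^2=1,\qquad\sum_i\xi_i^H\mathcal A[x,\Delta^i]\xi_i\le0\quad\forall x\in\mathcal X.\tag{4}$$

**Proof.** The "if" part is evident. For the converse, let $\mathcal Y$ be the convex hull of the affine functions $x\mapsto\xi^H\mathcal A[x,\Delta]\xi$ with $\|\xi\|_2=1$ and $\Delta\in\mathcal S$. This set is compact, and (M) applies to $\Phi(x,y)=y(x)$. Absorbing the convex weights into the vectors gives (4). ∎

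Set

$$h_p(x,\xi)=\max_{\Delta_p\in\boldsymbol\Delta_p}2\Re\{\xi^HL_p^H\Delta_pR_p[x]\xi\}.$$

Since $\boldsymbol\Delta_p=-\boldsymbol\Delta_p$, we have

$$\min_{\Delta\in\gamma\boldsymbol\Delta}\xi^H\mathcal A[x,\Delta]\xi=\xi^HA[x]\xi-\gamma\sum_ph_p(x,\xi).\tag{5}$$

The next lemma is the reason why the sizes of the full blocks do not matter.

**Lemma 2.2** *For every $p$ and $x$ there is a random matrix $B\in\mathbf H^m$ of rank at most $2d$ such that $h_p(x,\xi)=\mathbf E|\xi^HB\xi|$ for all $\xi$.*

**Proof.** Write $L=L_p$ and $R=R_p[x]$. We take for $B$ a suitable constant multiple of $L^H\Theta R+R^H\Theta^HL$.

- For a real scalar block, take $\Theta=I$.
- For a complex scalar block, $h_p=2|\xi^HL^HR\xi|$. Take $\Theta=e^{\mathrm i\theta}I$ with $\theta$ uniform on $[0,2\pi]$.
- For a full block, $h_p=2\|L\xi\|_2\|R\xi\|_2$. Take $\Theta=uv^H$, where $u,v$ are independent standard Gaussian vectors in $\mathbf F^{d_p}$. Then $\xi^HL^H\Theta R\xi$ has the distribution of $\|L\xi\|_2\|R\xi\|_2u_1\bar v_1$, and $B$ has rank at most 2. ∎

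#### 2.1.2 Second step: sparsification

**Proposition 2.1** *Let $f_1,\dots,f_K\in\mathbf F^m$ satisfy $\sum_if_if_i^H\preceq I$, and let $0<\omega\le1$. There are weights $s_i\ge0$, at most $C_0m/\omega^2$ of them nonzero, such that*

$$\Big|\sum_i(s_i-1)\,|f_i^HBf_i|\Big|\le\omega\|B\|_*\quad\forall B\in\mathbf H^m.\tag{6}$$

For $B=yy^H$, inequality (6) says that

$$\Big\|\sum_i(s_i-1)f_if_i^H\Big\|\le\omega,\tag{7}$$

which is spectral sparsification. We need (6) for indefinite $B$.

The scheme of the proof is that of [14]: a one-sided probability estimate, symmetrization, and partial coloring. The symmetrization in [14, Theorem 22] yields a set of measure $2^{-O(K)}$. We need a version which retains measure $e^{-O(m)}$, because we apply it twice, with a Gaussian comparison in between.

**Preliminaries.** Below, $g$ is a standard Gaussian vector in $\mathbf R^K$. For $J\subset\{1,\dots,K\}$, let $Q(J)$ be the set of $v\in[0,1]^K$ vanishing outside $J$. We use three classical facts.

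- (Prékopa [13]) Marginals of log-concave functions are log-concave.
- (Anderson [2]) If $\mathcal K$ is closed, convex and symmetric about 0, and $0\le v\le w$ entrywise, then $\mathbf P\{v\circ g\in\mathcal K\}\ge\mathbf P\{w\circ g\in\mathcal K\}$.
- (Slepian [16]) If continuous centered Gaussian processes on a compact set satisfy $\mathbf EY_s^2=\mathbf EX_s^2$ and $\mathbf EY_sY_t\ge\mathbf EX_sX_t$, then $\mathbf P\{\max Y\le r\}\ge\mathbf P\{\max X\le r\}$ for all $r$.

The first lemma is a variant of [14, Theorem 29].

**Lemma 2.3** *For $a_1,\dots,a_K\in\mathbf F^m$ one has*

$$\mathbf P\Big\{\sum_ig_ia_ia_i^H\prec I\Big\}\ge\exp\Big\{-2\sum_i\|a_i\|_2^4\Big\}.$$

**Proof.** Let $X_t=I-\sum_{i\le t}g_ia_ia_i^H$. Put $M_t=\det X_t$ if $X_0,\dots,X_t$ are all positive definite, and $M_t=0$ otherwise. When $M_{t-1}>0$,

$$M_t=M_{t-1}\max\{0,\,1-g_ta_t^HX_{t-1}^{-1}a_t\}.$$

Hence $\mathbf EM_t\ge\mathbf EM_{t-1}$, and so $\mathbf EM_K\ge1$. Since $\det X\le\exp\mathrm{Tr}(X-I)$ for $X\succ0$,

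$$\mathbf EM_K^2\le\mathbf E\exp\Big\{-2\sum_ig_i\|a_i\|_2^2\Big\}=\exp\Big\{2\sum_i\|a_i\|_2^4\Big\}.$$

It remains to use $\mathbf P\{M_K>0\}\ge(\mathbf EM_K)^2/\mathbf EM_K^2$. ∎

**Lemma 2.4** *Let $\phi:\mathbf R^K\to\mathbf R$ be convex and positively homogeneous, with $\phi(z)\le\|z\|_\infty$. Let $r,a,\tau>0$, and assume that*

$$\mathbf P\{\phi(v\circ g)\le r\}\ge e^{-a}\quad\forall v\in Q(J).$$

*Then there is $J'\subset J$ with $|J\setminus J'|\le2a/\tau^2$ such that*

$$\mathbf P\left\{\max[\phi(v\circ g),\phi(-v\circ g)]\le\sqrt2(r+\tau)\right\}\ge e^{-2a}\quad\forall v\in Q(J').\tag{8}$$

**Proof.** $1^0$. For $v\in Q(J)$ let

$$\mathcal K_v=\{z:\phi(v\circ z)\le r\},\qquad\beta(v)=\mathbf E\{g\mid g\in\mathcal K_v\}.$$

The set $\{z:\phi(v\circ z)=r\}$ meets every ray from the origin at most once, so it has measure zero. By dominated convergence, $\beta(\cdot)$ is continuous. With $\beta=\beta(v)$, Jensen's inequality gives

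$$e^{\|\beta\|_2^2}\le\mathbf E\{e^{\beta^Tg}\mid g\in\mathcal K_v\}\le e^{a+\|\beta\|_2^2/2}.$$

Thus $\|\beta(v)\|_2^2\le2a$.

$2^0$. By Brouwer's theorem there is $w\in Q(J)$ with

$$w_i=\frac{\tau}{\max[\tau,|\beta_i(w)|]},\qquad i\in J.$$

From now on, $\beta=\beta(w)$, $\mathcal K=\mathcal K_w$ and $P=\mathbf P\{g\in\mathcal K\}\ge e^{-a}$. By construction, $\|w\circ\beta\|_\infty\le\tau$. Let $J'=\{i\in J:w_i=1\}$. For $i\in J\setminus J'$ we have $|\beta_i|>\tau$, so $|J\setminus J'|\le2a/\tau^2$.

$3^0$. We symmetrize $\mathcal K$ about $\beta$ by a Gaussian form of an argument of Milman and Pajor [11]. The function

$$\psi(u)=\mathbf P\left\{(u+g)/\sqrt2\in\mathcal K,\ (u-g)/\sqrt2\in\mathcal K\right\}$$

is log-concave by Prékopa's theorem. If $u$ is an independent copy of $g$, then $(u\pm g)/\sqrt2$ are independent standard Gaussian vectors. Therefore

$$\mathbf E\psi(u)=P^2,\qquad\mathbf E\{u\psi(u)\}=\sqrt2\,\beta P^2.$$

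Apply Jensen's inequality first to $\ln\psi$, under the law of $u$ reweighted by $\psi/P^2$, and then to the convex function $t\ln t$:

$$\ln\psi(\sqrt2\beta)\ge P^{-2}\,\mathbf E\{\psi(u)\ln\psi(u)\}\ge\ln P^2.$$

So with probability at least $e^{-2a}$ both points $\beta\pm g/\sqrt2$ belong to $\mathcal K$. In that event,

$$\phi(\pm w\circ g/\sqrt2)\le\phi\big(w\circ(\beta\pm g/\sqrt2)\big)+\phi(-w\circ\beta)\le r+\tau.$$

This proves the inequality in (8) for $v=w$. Every $v\in Q(J')$ satisfies $v\le w$, so Anderson's inequality completes the proof. ∎

**Lemma 2.5** *Let $\sum_{i=1}^Kf_if_i^H\preceq I$ and $K\ge512m$. There is $\chi\in\{-1,0,1\}^K$, with at least $K/80$ entries equal to $-1$, such that*

$$\Big|\sum_i\chi_i|f_i^HBf_i|\Big|\le72\sqrt{m/K}\,\|B\|_*\quad\forall B\in\mathbf H^m.$$

**Proof.** Put $\rho=\sqrt{m/K}$ and

$$\phi_1(z)=\lambda_{\max}\Big(\sum_iz_if_if_i^H\Big),\qquad\phi_2(z)=\max_{B\in\mathbf H^m,\ \|B\|_*\le1}\sum_iz_i|f_i^HBf_i|.$$

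Both functions are convex, positively homogeneous and bounded above by $\|z\|_\infty$. For $\phi_2$ the last property follows from $\sum_i|f_i^HBf_i|\le\sum_if_i^H(B^2)^{1/2}f_i\le\|B\|_*$.

$1^0$. Since $\sum_i\|f_i\|_2^2\le m$, the set $J_0=\{i:\|f_i\|_2^2\le2\rho^2\}$ has at least $K/2$ elements. For $v\in Q(J_0)$, the vectors $a_i=\sqrt{v_i/\rho}\,f_i$ satisfy $\sum_i\|a_i\|_2^4\le2m$. By Lemma 2.3,

$$\mathbf P\{\phi_1(v\circ g)\le\rho\}\ge e^{-4m}\quad\forall v\in Q(J_0).$$

Lemma 2.4 with $\tau=8\rho$ gives a set $J_1$ with $|J_1|\ge3K/8$ and

$$\mathbf P\Big\{\Big\|\sum_iv_ig_if_if_i^H\Big\|\le13\rho\Big\}\ge e^{-8m}\quad\forall v\in Q(J_1).\tag{9}$$

$2^0$. Fix $v\in Q(J_1)$. On the ball $\|B\|_*\le1$ consider the Gaussian processes

$$X_B=\sum_iv_ig_i\,f_i^HBf_i,\qquad Y_B=\sum_iv_ig_i\,|f_i^HBf_i|.$$

They have equal variances, and $\mathbf EY_BY_{B'}\ge\mathbf EX_BX_{B'}$. The maximum of $X$ is the norm in (9), and the maximum of $Y$ is $\phi_2(v\circ g)$. By Slepian's inequality,

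$$\mathbf P\{\phi_2(v\circ g)\le13\rho\}\ge e^{-8m}\quad\forall v\in Q(J_1).$$

Apply Lemma 2.4 again, now with $\tau=12\rho$. We obtain a set $J_2$ of size $q\ge K/4$ such that the symmetric convex set

$$\mathcal K=\{z\in\mathbf R^{J_2}:\phi_2(z)\le36\rho,\ \phi_2(-z)\le36\rho\}$$

has standard Gaussian measure at least $e^{-16m}\ge e^{-q/8}$. Here vectors in $\mathbf R^{J_2}$ are extended by zeros.

$3^0$. We finish with the partial coloring argument of [9]. Shifting a symmetric set by $y$ multiplies its Gaussian measure by at least $e^{-\|y\|_2^2/2}$. Hence each of the sets $\mathcal K+\sigma/2$, $\sigma\in\{\pm1\}^{J_2}$, has measure at least $e^{-q/4}$, and some point belongs to at least $2^qe^{-q/4}$ of them.

By Hoeffding's inequality, a Hamming ball of radius $q/10$ contains at most $2^qe^{-0.32q}$ sign vectors. Thus two intersecting shifts correspond to vectors $\sigma,\sigma'$ differing in more than $q/10$ positions. The vector $\chi=(\sigma-\sigma')/2$ belongs to $2\mathcal K$. After changing its sign if necessary, it has at least $q/20\ge K/80$ entries equal to $-1$. ∎

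**Proof of Proposition 2.1.** Let $C_0=(144\cdot160)^2$. Start with $s=(1,\dots,1)$, and repeat the following step while the current support size $K_t$ exceeds $C_0m/\omega^2$.

Assume that the current weights satisfy (6). By (7), $\sum_is_if_if_i^H\preceq2I$. Apply Lemma 2.5 to the vectors $\sqrt{s_i/2}\,f_i$ with $s_i>0$, and replace $s_i$ by $s_i(1+\chi_i)$. Then $K_{t+1}\le\frac{79}{80}K_t$, and the left hand side of (6) grows by at most $144\sqrt{m/K_t}\,\|B\|_*$. The error accumulated over all steps so far is at most

$$144\sqrt{m/K_t}\sum_{j\ge0}(79/80)^{j/2}\,\|B\|_*\le144\cdot160\sqrt{m/K_t}\,\|B\|_*\le\omega\|B\|_*.$$

Thus (6) is maintained, and the process terminates with the required weights. ∎

#### 2.1.3 Third step: from absolute to relative accuracy

The error in (6) is absolute, whereas a change of the uncertainty level can absorb only a relative error. Reweighting alone cannot give a relative bound. For example, in the family $\{e_a+e_b:a<b\}$, the form with matrix $e_ae_b^T+e_be_a^T$ vanishes on all vectors but one, so no vector can be dropped.

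The remedy is to add a small Gaussian component before sparsifying. We use the inequality underlying the Matrix Cube Theorems ([5], [6, Proposition 2.1]): for a standard Gaussian vector $\zeta$ in $\mathbf F^m$,

$$\mathbf E|\zeta^HB\zeta|\ge\frac{\|B\|_*}{\pi\sqrt d}\quad\forall B\in\mathbf H^m,\ \mathrm{Rank}(B)\le2d.\tag{10}$$

**Proposition 2.2** *For every finite family $\xi_i\in\mathbf F^m$ and every $\epsilon\in(0,1]$ there are at most $Cmd/\epsilon^2$ vectors $\eta_j\in\mathbf F^m$ such that*

$$\begin{array}{ll}(a)&\sum_j\eta_j\eta_j^H=\sum_i\xi_i\xi_i^H,\\[2pt] (b)&\sum_i|\xi_i^HB\xi_i|\le(1+\epsilon)\sum_j|\eta_j^HB\eta_j|\quad\forall B\in\mathbf H^m,\ \mathrm{Rank}(B)\le2d.\end{array}\tag{11}$$

**Proof.** Restricting to the span of the $\xi_i$ and changing coordinates there does not increase the ranks of quadratic forms. We may therefore assume that $\sum_i\xi_i\xi_i^H=I$.

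Let $\zeta_1,\zeta_2,\dots$ be independent copies of $\zeta$. Almost surely $T^{-1}\sum_{t\le T}\zeta_t\zeta_t^H\to I$, and the functions $B\mapsto T^{-1}\sum_{t\le T}|\zeta_t^HB\zeta_t|$ converge to their expectation. The latter convergence is uniform on $\{\|B\|_*=1\}$, because the functions are equi-Lipschitz. Since $1.1\pi<4$, inequality (10) shows that for a suitable realization and a large $T$ the vectors $u_t=\zeta_t/\sqrt{1.1T}$ satisfy

$$\sum_tu_tu_t^H\preceq I,\qquad\sum_t|u_t^HBu_t|\ge\frac{\|B\|_*}{4\sqrt d}\quad\text{whenever }\mathrm{Rank}(B)\le2d.$$

Put $\theta=\epsilon/3$ and $\omega=\theta/(4\sqrt d)$. Apply Proposition 2.1 to the combined family $\{\sqrt{1-\theta}\,\xi_i\}\cup\{\sqrt\theta\,u_t\}$, and absorb the weights into the vectors. We obtain at most $144C_0md/\epsilon^2$ vectors $f_j$. By (7), $\sum_jf_jf_j^H\preceq(1+\theta)I$. For $\mathrm{Rank}(B)\le2d$, inequality (6) gives

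$$\sum_j|f_j^HBf_j|\ge(1-\theta)\sum_i|\xi_i^HB\xi_i|+\frac{\theta\|B\|_*}{4\sqrt d}-\omega\|B\|_*=(1-\theta)\sum_i|\xi_i^HB\xi_i|.$$

Take the vectors $f_j/\sqrt{1+\theta}$ and add at most $m$ vectors to make the sum of the outer products equal to $I$. This gives (11.a), and (11.b) follows from $(1+\theta)/(1-\theta)\le1+\epsilon$. ∎

#### 2.1.4 Completing the proof of Theorem 2.1

Let $\gamma\boldsymbol\Delta$ be inconsistent. By Lemma 2.1 and (5), there are vectors $\xi_i$, not all zero, with

$$\sum_i\Big[\xi_i^HA[x]\xi_i-\gamma\sum_ph_p(x,\xi_i)\Big]\le0\quad\forall x\in\mathcal X.$$

Let $\eta_1,\dots,\eta_N$ be given by Proposition 2.2, padded with zeros if necessary. These vectors do not depend on $x$. By (11.a), they are not all zero and $\sum_j\eta_j^HA[x]\eta_j=\sum_i\xi_i^HA[x]\xi_i$. Taking expectations in (11.b), with $B$ from Lemma 2.2, we get

$$\sum_ih_p(x,\xi_i)\le(1+\epsilon)\sum_jh_p(x,\eta_j)\quad\forall p,\ x.$$

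Consequently, by (5),

$$\min_{\Delta^1,\dots,\Delta^N\in(1+\epsilon)\gamma\boldsymbol\Delta}\ \sum_j\eta_j^H\mathcal A[x,\Delta^j]\eta_j\le0\quad\forall x\in\mathcal X.$$

The sum is bi-affine in $x$ and $(\Delta^1,\dots,\Delta^N)$, so (M) yields (3). ∎

## 3 Scenario Theorem, Lower bounds

**Theorem 3.1** *Let $\mathbf F$ be $\mathbf R$ or $\mathbf C$, and let $1\le d<m$. Among the instances in which $\{0\}$ is consistent and all blocks have the form $\delta I_d$, $\delta\in\mathbf F$, there are:*

(i) *one with $\gamma^\star<\infty$ and $\gamma_N=\infty$ for all $N<d(m-d)$;*

(ii) *one with $\gamma^\star\le1$ and*

$$\gamma_N\ge1+c\min\left[1,\sqrt{md/N}\right]\quad\text{for all }1\le N\le m^2/72.$$

For $d=1$ these blocks are full, so the theorem also covers instances without scalar blocks.

**Corollary 3.1** *Let $1\le d\le m/2$ and $\sqrt{d/m}\le\epsilon\le1$. The smallest $N$ such that $\gamma_N\le(1+\epsilon)\gamma^\star$ for all instances with parameters $m,d$ and consistent $\{0\}$ equals $md/\epsilon^2$ up to absolute constant factors.*

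**Proof.** The upper bound is Theorem 2.1. Let $N$ have the stated property. If $\epsilon\ge c$, then (i) gives $N\ge md/2\ge c^2md/(2\epsilon^2)$. If $\epsilon<c$, then by (ii) either $N>m^2/72\ge md/(72\epsilon^2)$ or $N\ge c^2md/\epsilon^2$. ∎

### 3.1 Proof of Theorem 3.1

In both examples the perturbations couple two disjoint groups of coordinates. Let $\xi',\xi''$ be the corresponding parts of a vector $\xi$.

Suppose that $N$ scenarios $(\delta_p^jI_d)_p$, $j=1,\dots,N$, are inconsistent. Take the vectors $\xi_i$ from Lemma 2.1, and let $\mathcal I_j$ be the set of indices $i$ attached to the $j$-th scenario. Put $W_j=2\sum_{i\in\mathcal I_j}\overline{\xi_i'}(\xi_i'')^T$. Then

$$2\sum_{i\in\mathcal I_j}(\xi_i')^HF\xi_i''=F\bullet W_j\quad\text{for every matrix }F,\qquad\sum_j\|W_j\|_*\le1.\tag{12}$$

#### 3.1.1 Proof of Theorem 3.1.(i)

Index $k=d(m-d)$ blocks by the pairs $p=(a,b)$ with $a\le d$ and $b\le m-d$. The design is an unconstrained collection $x=(X_p)$ of matrices in $\mathbf F^{d\times(m-d)}$. Set

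$$t(x)=\sum_{p=(a,b)}\Re(X_p)_{ab},\qquad A[x]=t(x)I_m,\qquad L_p=[I_d,0],\qquad R_p[x]=[0,X_p].$$

The set $\{0\}$ is consistent. If $x$ satisfies (1), then $t(x)>\gamma\|X_p\|$ for every $p$. Since $0<t(x)\le\sum_p\|X_p\|$, we get $\gamma<k$. Thus $\gamma^\star\le k$.

If $N$ scenarios of any level are inconsistent, then by (4) and (12)

$$t(x)+\Re\sum_pX_p\bullet\sum_j\delta_p^jW_j\le0\quad\forall x.$$

The left hand side is linear in $x$, so it vanishes identically. Hence $\sum_j\delta_p^jW_j=-e_ae_b^T$ for every $p=(a,b)$. The matrices $W_j$ therefore span $\mathbf F^{d\times(m-d)}$, and $N\ge d(m-d)$. ∎

#### 3.1.2 Proof of Theorem 3.1.(ii)

We force each $W_j$ to be concentrated on one entry, so that a short list of scenarios defines a sparse weighted bipartite graph. We then show that this graph cannot imitate the complete one. The second part is in the spirit of Alon's bound on edge expansion [1].

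Let $\mathcal T=\{\pm1\}$ if $\mathbf F=\mathbf R$, and $\mathcal T=\{(\pm1\pm\mathrm i)/\sqrt2\}$ if $\mathbf F=\mathbf C$. The next lemma is a bilinear relative of the theorem of Friedgut, Kalai and Naor [8].

**Lemma 3.1** *Let $\sigma,\tau$ be independent and uniform on $\mathcal T^r$. For every $W\in\mathbf F^{r\times r}$,*

$$\|W\|_*-\|W\|_\infty\le C_1\left(\|W\|_*-\mathbf E|\sigma^TW\tau|\right).$$

**Proof.** Normalize $\|W\|_*=1$, and put $\kappa=1-\mathbf E|\sigma^TW\tau|$. From $1-\kappa\le\|W\|_2\le\|W\|^{1/2}$ we get $\|W\|\ge1-2\kappa$. Hence $W=\|W\|uv^T+W'$ with unit vectors $u,v$ and $\|W'\|_2\le2\kappa$. It follows that

$$\mathbf E|\sigma^Tu|\cdot\mathbf E|\tau^Tv|\ge1-3\kappa.$$

Each factor is at most 1, and so each is at least $1-3\kappa$.

Let $Z=|\sigma^Tu|$ and $Y=Z^2-1$. Since $\mathbf EZ^2=1$,

$$(\mathbf E|Y|)^2\le\mathbf E(Z-1)^2\,\mathbf E(Z+1)^2\le24\kappa.$$

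The variable $Y$ is a real polynomial of degree at most 2 in independent random signs. Bonami's inequality $\mathbf EY^4\le81(\mathbf EY^2)^2$ (see [12, Chapter 9]) and Hölder's inequality give $\mathbf EY^2\le81(\mathbf E|Y|)^2$.

Direct expansion shows that $\mathbf EY^2$ equals $1-\sum_a|u_a|^4$ in the complex case and twice this quantity in the real case. Therefore $1-\|u\|_\infty\le\mathbf EY^2\le1944\kappa$, and the same bound holds for $v$. It remains to use $\|W\|_\infty\ge\|W\|\,\|u\|_\infty\|v\|_\infty-2\kappa$. ∎

$1^0$. *The instance.* Let $r=\lfloor m/2\rfloor\ge m/3$, and let $\xi',\xi''$ consist of the first and the last $r$ coordinates. The blocks are indexed by all $r\times r$ matrices of the form

$$F_{ab}=\sigma_{a,\ell(b)}\,\tau_b\,D_{ab},\qquad D_{ab}=(2+\alpha_{a,\ell(b)})(2+\beta_b),\tag{13}$$

where

$$\ell:\{1,\dots,r\}\to\{1,\dots,d\},\quad\sigma\in\mathcal T^{r\times d},\quad\tau\in\mathcal T^r,\quad\alpha\in\{\pm1\}^{r\times d},\quad\beta\in\{\pm1\}^r.$$

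Columns with the same label $\ell(b)$ are proportional. Hence $F=P_F^HQ_F$ with $P_F,Q_F\in\mathbf F^{d\times r}$.

Put $w_F=r^{-2}\sum_{a,b}|F_{ab}|\in[1,9]$. Let $\mathcal X$ be the standard simplex with coordinates $x_F$, and set

$$A[x]=\Big(\sum_Fx_Fw_F\Big)I_m,\qquad L_F=[P_F,0],\qquad R_F[x]=x_F[0,Q_F].$$

The set $\{0\}$ is consistent. For the unit vector with $\xi'=e_a/\sqrt2$ and $\xi''=e_b/\sqrt2$, the quantity (5) at $\gamma=1$ equals $\sum_Fx_F(w_F-|F_{ab}|)$. Its average over $a,b$ is zero. So $\boldsymbol\Delta$ is inconsistent, and $\gamma^\star\le1$.

Now let $N\le m^2/72$ scenarios of level $1+\epsilon$, $\epsilon\ge0$, be inconsistent. It suffices to prove that $\epsilon\ge c\min[1,\sqrt{md/N}]$. Evaluating (4) at the vertices of $\mathcal X$ and using (12), we get

$$\sum_j|F\bullet W_j|\ge(1-\epsilon)w_F\quad\text{for all }F\text{ of the form (13)}.\tag{14}$$

$2^0$. *Passing to a graph.* Put $t_j=\|W_j\|_*$ and $s_j=\|W_j\|_\infty$, and let $(a_j,b_j)$ be the position of an entry of $W_j$ of largest modulus.

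The choice $\ell\equiv1$, $\alpha\equiv-1$, $\beta\equiv-1$ in (13) gives all the matrices $\sigma\tau^T$ with $\sigma,\tau\in\mathcal T^r$. Averaging (14) over them and applying Lemma 3.1, we obtain

$$\sum_j(t_j-s_j)\le C_1\epsilon.\tag{15}$$

Next fix arbitrary $\ell,\alpha,\beta$, and take $\sigma,\tau$ in (13) uniformly at random. The $r^2$ random variables $\sigma_{a,\ell(b)}\tau_b$ are orthonormal, and $1\le D_{ab}\le9$. Hence

$$\mathbf E|F\bullet W_j|\le\|D\circ W_j\|_2\le\left[D_{a_jb_j}^2t_j^2+81(t_j^2-s_j^2)\right]^{1/2}\le D_{a_jb_j}t_j+81(t_j-s_j).$$

Define

$$G=\sum_jt_je_{a_j}e_{b_j}^T,\qquad V_{ab}=G_{ab}-r^{-2}.$$

The matrix $G$ has at most $N$ nonzero entries, and $\sum_{a,b}V_{ab}\le0$ by (12). Combining the last estimate with (14) and (15), we get

$$D\bullet V\ge-C_2\epsilon,\qquad C_2=81C_1+9,$$

for every matrix $D$ occurring in (13).

$3^0$. *The graph has small discrepancy.* Let $D^{\pm\pm}$ be the four matrices associated with $(\ell,\pm\alpha,\pm\beta)$. All entries of their sum equal 16, so the four numbers $D^{\pm\pm}\bullet V$ have a nonpositive sum. Each of them therefore lies in $[-C_2\epsilon,3C_2\epsilon]$.

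The matrix $D^{++}+D^{--}-D^{+-}-D^{-+}$ has entries $4\alpha_{a,\ell(b)}\beta_b$. Pairing it with $V$ and maximizing over $\alpha$, we find

$$\sum_{a=1}^r\sum_{i=1}^d\Big|\sum_{b:\,\ell(b)=i}V_{ab}\beta_b\Big|\le\nu\equiv2C_2\epsilon\quad\forall\ell,\beta.\tag{16}$$

$4^0$. *A sparse graph has large discrepancy.* Let $J_a$ be the support of the $a$-th row of $G$. Call the row *light* if $|J_a|\le2N/r$. At least $r/2$ rows are light.

With $\ell\equiv1$ and $\beta\equiv1$, inequality (16) reads $\sum_a|\sum_bG_{ab}-1/r|\le\nu$. Since $N\le r^2/8$, it follows that

$$\sum_{a\text{ light}}\ \sum_{b\in J_a}|V_{ab}|\ge\frac12-\nu-\frac N{r^2}\ge\frac38-\nu.\tag{17}$$

Now let $\ell$ and $\beta$ be independent and uniformly random. For $b\in J_a$, let $n_{ab}$ be the number of $b'\in J_a$ with $\ell(b')=\ell(b)$. Khintchine's inequality $\mathbf E|\sum_by_b\beta_b|\ge\|y\|_2/\sqrt2$ and the Cauchy inequality give

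$$\mathbf E_\beta\Big|\sum_{b:\,\ell(b)=i}V_{ab}\beta_b\Big|\ge\sum_{b\in J_a:\,\ell(b)=i}\frac{|V_{ab}|}{\sqrt{2n_{ab}}}.$$

In a light row, $\mathbf E_\ell\,n_{ab}\le1+|J_a|/d\le1+6N/(md)$. By Jensen's inequality, (16) and (17),

$$\nu\ge\lambda\left(\tfrac38-\nu\right),\qquad\lambda=\left(2+\frac{12N}{md}\right)^{-1/2}\le1.$$

Thus $2C_2\epsilon=\nu\ge3\lambda/16$. Since $\lambda\ge\min[1,\sqrt{md/N}]/\sqrt{14}$, this is the required bound. ∎

**The Scenario Theorem and known results.** The classical bound on the number of essential scenarios of a convex program is governed by the design dimension, and it underlies the scenario approach of [7]. For finitely many scalar constraints which are affine in the uncertainty, a bound in terms of the number of constraints and the dimension of the uncertainty is given in [18]. These bounds are exact and apply to any given sample. Theorem 2.1 selects its own scenarios and increases the level, and in return it is free of both dimensions.

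No-dimensional Helly theorems (see, e.g., [10]) conclude that normalized constraints can be satisfied up to an additive error. Here no norm on the data or on the design is involved, and feasibility is exact.

The closest tool in the literature is the theorem of Reis and Rothvoss [14]. It says that a sum of absolute values of linear forms on $\mathbf R^q$ can be reweighted to $O(q/\epsilon^2)$ terms with relative error $\epsilon$. Applied to the forms $B\mapsto\xi_i^HB\xi_i$, it gives Proposition 2.2, and hence Theorem 2.1, with $O(m^2/\epsilon^2)$ terms. An earlier result of this kind for quantum measurements, with an additional logarithm, is due to Aubrun and Lancien [3]. Related counts of measurement outcomes for $m=2$ appear in [19]. Propositions 2.1 and 2.2 replace $m^2$ by $md$, and Theorem 3.1 shows that this is the correct order in the range of Corollary 3.1.

## 4 Lyapunov stability radius and structured singular value

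Consider the $m\times m$ matrices (2), where $S_\star$ is stable. A Lyapunov certificate for $S$ is a matrix $X\succ0$ satisfying

$$-SX-XS^H\succ0\quad\text{(continuous time)},\qquad\begin{bmatrix}X&XS^H\\ SX&X\end{bmatrix}\succ0\quad\text{(discrete time)}.$$

Both conditions have the form (1), with LMI size $m$ or $2m$. The number $\gamma^\star$ is the *Lyapunov stability radius*, and $\gamma_N$ is the level up to which every $N$ perturbed matrices share a certificate. Theorem 2.1 gives the following.

**Corollary 4.1** *Let $0<\epsilon\le1$ and $N\ge2Cmd/\epsilon^2$. In continuous or discrete time, over $\mathbf R$ or $\mathbf C$, if every $N$ matrices (2) of level $(1+\epsilon)\gamma$ share a Lyapunov certificate, then all matrices (2) of level $\gamma$ share one.*

Consider, for instance, a complex discrete time system with full blocks only. By [6, Corollary 5.1], there is an efficiently computable number $\widehat\gamma$ with $\widehat\gamma\le\gamma^\star\le\frac4\pi\widehat\gamma$. Therefore

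$$\widehat\gamma\le\gamma_N\le(1+\epsilon)\frac4\pi\,\widehat\gamma\qquad\text{for }0<\epsilon\le1,\ N\ge2Cm/\epsilon^2.\tag{18}$$

For the matrices $\Delta M$ of $\mu$-theory, $1/\gamma_1$ is the structured singular value of $M$, and $1/\widehat\gamma$ is its scaling bound [6, Proposition 5.2]. Treil [17] proved that the ratio of these two quantities can be arbitrarily large. By (18), the gap is bounded once linearly many matrices are required to share a certificate. We do not claim that this count is optimal for the special family $\Delta M$.

For general nominal matrices, linear growth in $m$ is necessary even if an arbitrary constant factor is allowed.

**Proposition 4.1** *Let $m,N\ge1$. In both continuous and discrete time, the supremum of $\gamma_N/\gamma^\star$ over complex systems with $m$ states and full $1\times1$ blocks is at least $\sqrt{m/N}$.*

**Proof.** $1^0$. We begin with continuous time. Let $S=S_\star+E$, where

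$$S_\star=-I+\mathrm i\omega\,\mathrm{Diag}\{1,2,\dots,m\},\qquad\omega>0,$$

and the $m^2$ entries of $E$ are the perturbation blocks.

Suppose that $X$ is a common certificate at level $\gamma$. For $\xi\in\{\pm1\}^m$, the choice $E=\gamma\xi\xi^T$ gives

$$\xi^T(S_\star X+XS_\star^H)\xi+2\gamma m\,\xi^TX\xi<0.$$

Averaging over $\xi$, we get $(2\gamma m-2)\mathrm{Tr}\,X<0$. Thus $\gamma^\star\le1/m$ for every $\omega$.

$2^0$. Fix $0<\gamma<(Nm)^{-1/2}$ and put $\kappa=2-2\gamma\sqrt{Nm}>0$. Given $E_1,\dots,E_N$ with $\|E_j\|_\infty\le\gamma$, let

$$B_j=E_j+E_j^H,\qquad Y=\Big(\sum_jB_j^2\Big)^{1/2}.$$

By operator monotonicity of the square root, $Y\succeq B_j$ for every $j$. Moreover, $Y_{aa}\le[(Y^2)_{aa}]^{1/2}\le2-\kappa$. Since $Y\succeq0$, all its entries have modulus at most 2.

Let $U$ be the Hermitian matrix with zero diagonal and $U_{ab}=\mathrm iY_{ab}/(a-b)$ for $a\ne b$. For $X=I+U/\omega$ we have

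$$\begin{aligned}(S_\star+E_j)X+X(S_\star+E_j)^H&=-2I+\mathrm{Diag}\{Y_{11},\dots,Y_{mm}\}-Y+B_j+O(1/\omega)\\&\preceq-\kappa I+O(1/\omega).\end{aligned}$$

The remainder is uniform in $E_1,\dots,E_N$. For a sufficiently large $\omega$, therefore, $X\succ0$ and the left hand side is $\preceq-\frac\kappa2I$. Hence $\gamma_N\ge\gamma$, and $\gamma_N/\gamma^\star\ge m\gamma$. Letting $\gamma\to(Nm)^{-1/2}$ proves the continuous time claim.

$3^0$. In discrete time, use the matrices $I+hS$ with $h>0$, which again have the form (2). We have

$$X-(I+hS)X(I+hS)^H=-h(SX+XS^H)-h^2SXS^H.$$

A certificate for $I+hS$ is thus a continuous time certificate for $S$, so still $\gamma^\star\le1/m$. For fixed $\gamma$ and $\omega$, the matrices $X$ from $2^0$ are uniformly bounded and have the uniform margin $\kappa/2$. They remain certificates when $h$ is small enough, so again $\gamma_N\ge\gamma$. ∎
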